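# How Far Can BanditQ Go? Tight Bounds for Queue-Based Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The BanditQ policy (Sinha, 2024) guarantees a minimum reward rate to each protected arm of a stochastic bandit. It does so by passing queue-weighted rewards to an arbitrary adversarial learner with a data-dependent regret bound. Its regret and rate violation are known to be $O(T^{3/4})$, and it was left open whether another Lyapunov function does better. We determine the exact exponents of this black-box reduction.

With full information, the worst-case regret of the unchanged reduction is $\Theta(T^{5/8})$, and Hedge attains the lower bound. Retuning its one parameter makes both metrics $O(T^{2/3})$. No Lyapunov function improves this exponent, even one tailored to the horizon and the targets: the optimal trade-off is $\mathrm{Regret}^2\times\mathrm{Violation}=\tilde\Theta(T^2)$. With bandit feedback, no Lyapunov function improves the exponent $3/4$. In contrast, for the particular learner Online Gradient Ascent, we prove $O(\sqrt T)$ regret without the monotonicity assumption used previously.

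## 1 Introduction

A bandit policy that only maximizes reward eventually stops serving the weaker arms. When the arms are advertisers, workers or wireless users, one remedy is to promise each of them a minimum rate of reward. BanditQ keeps such promises in a modular way. A queue records the reward owed to each arm, the derivative of a Lyapunov function turns the queue into a weight, and an off-the-shelf learner maximizes the weighted rewards.

Sinha (2024) proved $O(T^{3/4})$ bounds on regret and violation for the quadratic Lyapunov function. With full information, he also obtained $O(\sqrt T)$ regret after averaging over time, or under a monotonicity assumption on the queues. He asked whether the bounds can be improved, for instance by changing the Lyapunov function. This paper answers that question.

**Example:** Consider an advertiser with a small click probability $\mu$ and target rate $\mu/2$. Neglecting this arm causes a violation of order $\mu T$. To compete with the other arms, it needs a weight of order $1/\mu$. A second-order regret bound then allows the learner to lose $\sqrt{T/\mu}$, and a scale-free bandit bound allows it to lose $\sqrt T/\mu$. Balancing these allowances against $\mu T$ suggests the rates $T^{2/3}$ and $T^{3/4}$.

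This calculation proves neither direction. The allowances concern the weighted rewards, while the true regret is very negative when the advertiser's queue is long. We show that the allowances can nevertheless become true regret at the horizon. With full information, we also show that nothing worse can happen.

### 1.1 Related Works

Virtual queues and the drift-plus-penalty method are treated by Neely (2010). Yu, Neely and Wei (2017) used them to obtain $O(\sqrt T)$ regret and violation under Slater's condition. Sinha and Vaze (2024) obtained $\tilde O(\sqrt T)$ bounds without that condition, by combining an exponential Lyapunov function with a second-order learner. Their comparator must be feasible on every round. When it is feasible only in expectation, as here, the exponent $3/4$ reappears in the reduction of Sarkar and Sinha (2026).

The underlying learning problem admits $\tilde O(\sqrt T)$ bounds by other methods. These include policies that estimate the means (Agrawal and Devanur, 2014; Baudry et al., 2024). Closest to BanditQ, Yu, Lee and Lee (2026) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation for general stochastic constraints with full information. They add a regularizer to the queue update to cancel a term in the analysis.

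Our lower bounds therefore concern the reduction and not the learning problem. They show that the obstacle those authors circumvent is real. With the ordinary queue and a black-box learner, no Lyapunov function can reach these rates.

Bernasconi, Castiglioni and Celli (2024) showed that no-regret primal and dual learners can incur linear violation on adversarial inputs. Under Slater's condition, they controlled the dual variables through regret bounds on intervals. We borrow the use of intervals in Theorem 2. Our Hedge example is related to the cycling of regularized learning in zero-sum games (Mertikopoulos, Papadimitriou and Piliouras, 2018). Theorems 4 and 5 use a folklore device from learning in games: follow a prescribed schedule, and switch to a safe learner if a test fails.

### 1.2 Our contributions

The upper bounds below are for a fixed number of arms and hold uniformly over feasible instances.

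1. We improve the black-box regret bound of BanditQ from $O(T^{3/4})$ to $O(T^{5/8})$. Retuning gives $O(T^{2/3})$ for both metrics (Theorem 1).
2. We show that $T^{5/8}$ is attained by Hedge with its usual adaptive learning rate (Theorem 3). Hence the monotonicity assumption cannot be dropped for a general learner. It can be dropped for Online Gradient Ascent (Theorem 2).
3. For every Lyapunov function, a black-box violation guarantee $v$ forces regret $\Omega(T/\sqrt v)$ (Theorem 4). Power functions attain this trade-off for $v=T^\beta$ and every $\beta\in(1/2,1)$.
4. With bandit feedback, the lower bound rises to $\Omega(T^{3/2}/v)$ (Theorem 5). This matches the exponent $3/4$ of Sinha (2024, Theorem 5).

## 2 Problem formulation

There are $N$ arms. The reward vectors $r(t)\in[0,1]^N$, $t\in[T]$, are i.i.d. with unknown means $\mu_i$. On round $t$, the policy draws an arm $I_t$ from a distribution $x(t)$. It then observes $r(t)$ (full information) or only $r_{I_t}(t)$ (bandit feedback). Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

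**Fairness constraints:** Each arm $i$ in a protected set $\mathcal P$ has a target rate $\lambda_i>0$. It needs the fraction $f_i=\lambda_i/\mu_i$ of the pulls. Set $\lambda_i=f_i=0$ for $i\notin\mathcal P$. An instance is *feasible* if $\sum_if_i\le1$.

**Offline benchmark and performance metrics:** The best feasible distribution $x^*$ gives $f_i$ to each arm and the remainder to a best arm. Define

$$\mathrm{Regret}_t=t\sum_i\mu_ix_i^*-\mathbb E\sum_{s\le t}r_{I_s}(s),\qquad \mathbb V(T)=\max_{i\in\mathcal P}\mathbb E\sum_{t\le T}\big(\lambda_i-r_i(t)\mathbf 1(I_t=i)\big).$$

**The reduction:** The queues start at zero and follow

$$Q_i(t)=\big(Q_i(t-1)+\lambda_i-r_i(t)x_i(t)\big)^+.\tag{1}$$

With bandit feedback, $\mathbf 1(I_t=i)$ replaces $x_i(t)$ in (1).

A *Lyapunov function* is any convex non-decreasing $\Psi:[0,\infty)\to\mathbb R$. It may depend on $T$ and on the targets, but not on the round. Its *weight function* is $w=1+\Psi'$, using the right derivative. The arms are chosen by a subroutine that receives the surrogate rewards

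$$g_i(t)=w_i(t)r_i(t),\qquad w_i(t)=\begin{cases}w(Q_i(t-1)),&i\in\mathcal P,\\1,&i\notin\mathcal P.\end{cases}$$

The choice $w(q)=1+q/V$ gives the policy analyzed by Sinha (2024), with his surrogate rewards divided by $V$.

**Martingale inequalities:** Let $m_t$ be a martingale with $m_0=0$. Davis (1970) gives $\mathbb E\max_t|m_t|\le C\,\mathbb E\big(\sum_t(m_t-m_{t-1})^2\big)^{1/2}$ for an absolute constant $C$. If the increments are at most $b$ in absolute value and $\langle m\rangle_t$ is the predictable variation, Freedman (1975) gives

$$\mathbb P\big(\exists t:\ |m_t|\ge a,\ \langle m\rangle_t\le s\big)\le2\exp\big(-a^2/(2s+2ba)\big).$$

## 3 BanditQ with full information feedback

Here a subroutine maps the past surrogate vectors to $x(t)$. Let $S_t=\sum_{s\le t}\|g(s)\|_2^2$. For $K\ge1$, call the subroutine *$K$-admissible* if, for every non-negative input sequence and every $t\le T$,

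$$\max_j\sum_{s\le t}\big(g_j(s)-\langle g(s),x(s)\rangle\big)\le K\sqrt{S_t}.\tag{2}$$

This is the only property of the subroutine used in the original analysis. We will refer to two examples.

- **Online Gradient Ascent (OGA)** takes projected gradient steps of size $\eta_t=1/\sqrt{2S_t}$ from the uniform distribution. The usual telescoping argument bounds its regret on *any interval* within $[t]$ by $1/\eta_t+\frac12\sum_{s\le t}\eta_s\|g(s)\|_2^2\le3\sqrt{S_t}$.
- **Hedge** plays $x_i(t+1)\propto\exp\big(\eta_t\sum_{s\le t}g_i(s)\big)$, where $\eta_t=\sqrt{(\log N)/\Sigma_t}$ and $\Sigma_t=\sum_{s\le t}\|g(s)\|_\infty^2$. Its regret is $O(\sqrt{\Sigma_t\log N})$ (Orabona and Pál, 2018), so it is $O(\sqrt{\log N})$-admissible.

### 3.1 Analysis

Fix $p\ge1$, $1\le V\le T$ and a $K$-admissible subroutine. Take

$$\Psi(q)=\frac V{p+1}\Big(\frac qV\Big)^{p+1},\qquad w(q)=1+\Big(\frac qV\Big)^p.\tag{3}$$

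The original policy has $p=1$. In this subsection, constants depend on $N$ and $p$, and polynomially on $K$. They do not depend on $T$, $V$ or the instance. Define

$$\Phi(t)=\sum_i\Psi(Q_i(t)),\qquad M=1+\max_{i,\,t\le T}\frac{Q_i(t)}V,\qquad z=(\mathbb EM^{p+1})^{\frac1{p+1}},$$

and put $z_0=1+\sqrt T/V$ and $R_0=\sqrt T\,z_0^p$. Every weight is at most $M^p$.

Apply Taylor's formula to $q\mapsto\Psi(q^+)$ and use $(\lambda_i-r_ix_i)^2\le\mu_i+r_i$. For every interval $I=(s,t]$, this gives

$$\Phi(t)-\Phi(s)\le\Gamma+\sum_{j\in I}\Big[\sum_i(w_i(j)-1)\lambda_i+\langle r(j)-g(j),x(j)\rangle\Big],\tag{4}$$

where $\Gamma=\frac p{2V}\sum_{j\le T}\sum_i(1+Q_i(j-1)/V)^{p-1}(\mu_i+r_i(j))$. Set

$$B=\mathbb E\big[\Gamma+K\sqrt{S_T}\big],\qquad Y_i(I)=\mathbb E\sum_{j\in I}g_i(j),\qquad L(I)=\max_iY_i(I).$$

We omit the argument when $I=[T]$. There are two bounds on $B$:

$$B=O\big(Tz^{p-1}/V+\sqrt T\,z^p\big),\qquad B=O\big(L/V+\sqrt{z^pL}\big).\tag{5}$$

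The first follows from $\Gamma\le pNTM^{p-1}/V$ and $S_T\le NTM^{2p}$. For the second, use $(1+q/V)^{p-1}\le2^pw(q)$ in $\Gamma$, and apply Cauchy–Schwarz to $S_T\le M^p\sum_{i,j}g_i(j)$.

By the first bound, $Vz^{p+1}=O(B)$ implies $z^2=O(T/V^2+z\sqrt T/V)$, and hence $z=O(z_0)$. Consequently,

$$z=O(z_0)\ \text{ or }\ Vz^{p+1}=O(B)\quad\Longrightarrow\quad B=O(R_0).\tag{6}$$

We sharpen the original analysis in two places. First, we compare the subroutine with the best surrogate arm instead of $x^*$, which produces an extra non-negative term.

**Proposition 1.** *If the regret of the subroutine on $I=(s,t]$ is always at most $K\sqrt{S_T}$, then*

$$\mathbb E\Phi(t)-\mathbb E\Phi(s)+\mathrm{Regret}_t-\mathrm{Regret}_s+\sum_if_i\big(L(I)-Y_i(I)\big)\le B.$$

*Proof.* The weights are predictable, so

$$\mathbb E\sum_{j\in I}(w_i(j)-1)\lambda_i=f_i\big(Y_i(I)-\mu_i|I|\big)\le x_i^*\big(Y_i(I)-\mu_i|I|\big).$$

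Also $\mathbb E\sum_{j\in I}\langle g(j),x(j)\rangle\ge L(I)-K\,\mathbb E\sqrt{S_T}$. Substituting both bounds in the expectation of (4) gives the claim with $x_i^*$ in place of $f_i$. Finally, $f_i\le x_i^*$. ∎

Second, we charge negative regret to the individual queues that cause it, instead of bounding it by $T$.

**Proposition 2.** *There is a constant $C_1\ge1$ such that either $z\le C_1z_0$, or*

$$Vz^{p+1}\le C_1\sum_{i\in\mathcal P}\Delta_i\min\{f_iT,\ Vz/\mu_i\}.\tag{7}$$

*Proof.* Let $X_i(t)=\sum_{j\le t}x_i(j)$. Take $s=0$ in (4) and compare the subroutine with $x^*$. Since $x_i^*\ge f_i$ and $\Delta_ix_i^*=\Delta_if_i$,

$$\Phi(t)\le\Gamma+K\sqrt{S_T}+m(t)+\sum_{i\in\mathcal P}\Delta_i\big(f_it-X_i(t)\big),$$

where

$$m(t)=\sum_{j\le t}\sum_i\big(r_i(j)-\mu_i\big)\big(x_i(j)-x_i^*-(w_i(j)-1)f_i\big).$$

This martingale has increments $O(M^p)$, so Davis's inequality gives $\mathbb E\max_t|m(t)|=O(\sqrt T z^p)$. By (1),

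$$\mu_i\big(f_it-X_i(t)\big)\le Q_i(t)+\sum_{j\le t}(r_i(j)-\mu_i)x_i(j).$$

The expected maximum of the right side is at most $Vz+O(\sqrt T)$. We also have $f_it-X_i(t)\le f_iT$ and $Vz^{p+1}=O(V+\mathbb E\max_t\Phi(t))$. Together with (5), these bounds give

$$Vz^{p+1}=O\Big(V+\frac TVz^{p-1}+\sqrt Tz^p+\sum_{i\in\mathcal P}\Delta_i\min\Big\{f_iT,\frac{Vz+\sqrt T}{\mu_i}\Big\}\Big).$$

If $z>C_1z_0$, then $\sqrt T\le Vz$, and each of the first three terms is at most $Vz^{p+1}/C_1$. For large $C_1$ they can be absorbed on the left. ∎

**Theorem 1.** *Let $v=V(T/V)^{1/(p+1)}$. With the Lyapunov function (3) and any $K$-admissible subroutine,*

$$\mathrm{Regret}_T=O\big(R_0+T/\sqrt v\big),\qquad\mathbb V(T)=O\big(v+\sqrt T\big).$$

*In particular, the original policy satisfies*

$$\mathrm{Regret}_T=O\big(T/V+T^{3/4}V^{-1/4}\big),\qquad\mathbb V(T)=O(\sqrt{VT}).$$

*For $V=\sqrt T$, its regret is $O(T^{5/8})$. For $V=T^{1/3}$, both metrics are $O(T^{2/3})$.*

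*Proof.*

**1. Bounding the violation:** The right side of (7) is at most $C_1T$. Hence $z=O\big(z_0+(T/V)^{1/(p+1)}\big)$, and $\mathbb V(T)\le\max_i\mathbb EQ_i(T)\le Vz=O(v+\sqrt T)$.

**2. Bounding the regret:** We may assume $\mathrm{Regret}_T\ge0$. Proposition 1 with $I=[T]$ gives

$$\mathrm{Regret}_T\le B,\qquad\sum_if_i(L-Y_i)\le B.$$

Let $\ell=4NC_1$. Suppose first that $L\le\ell T$. Step 1 gives $z^p=O(z_0^p+T/v)$. The second bound in (5) then yields $B=O(R_0+T/\sqrt v)$.

Now suppose that $L>\ell T$. By Proposition 2 and (6), we may assume (7). The arms with $Y_i\le L/2$ satisfy $\sum f_iT\le2B/\ell\le B$. Every other arm satisfies $\ell T/2<Y_i\le\mu_iTz^p$, so $1/\mu_i\le2z^p/\ell$. Thus (7) gives

$$Vz^{p+1}\le C_1B+\frac{2NC_1}\ell Vz^{p+1}=C_1B+\tfrac12Vz^{p+1}.$$

By (6), $B=O(R_0)$. ∎

**Removing the monotonicity assumption for OGA:** Sinha (2024, Theorem 3) obtains regret $O(T/V+\sqrt{NT})$ by assuming that $\sum_i\mathbb EQ_i^2(t)$ is non-decreasing. For OGA, the same dependence on $T$ and $V$ holds unconditionally.

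**Theorem 2.** *With the Lyapunov function (3) and OGA, $\mathrm{Regret}_T=O(R_0)$. For $p=1$, this is $O(T/V+\sqrt T)$. For $V=\sqrt T$ and any fixed $p\ge1$,*

$$\mathrm{Regret}_T=O(\sqrt T),\qquad\mathbb V(T)=O\big(T^{\frac12+\frac1{2p+2}}\big).$$

*Proof.* As before, we may assume $0\le\mathrm{Regret}_T\le B$ and (7). Add the inequalities of Proposition 1 for $[t]$ and $(t,T]$. Since $L([t])\ge\mu^*t$,

$$f_i\big(\mu^*t-Y_i([t])\big)\le2B\qquad\text{for all }i\in\mathcal P,\ t\le T.$$

Let $h_i=V(\Delta_i/2\mu_i)^{1/p}$ and $t=\min\{T,\lfloor h_i/\lambda_i\rfloor+1\}$. For $j\le t$ we have $Q_i(j-1)\le h_i$, so $Y_i([t])\le(\mu_i+\Delta_i/2)t$. It follows that

$$\Delta_i\min\{f_iT,\ h_i/\mu_i\}\le4B.$$

Let $\epsilon=1/(4NC_1)$. If $h_i\ge\epsilon Vz$, the $i$th summand in (7) is at most $4B/\epsilon$. Otherwise $\Delta_i/\mu_i=2(h_i/V)^p\le2\epsilon z^p$, and the summand is at most $2\epsilon Vz^{p+1}$. Therefore $Vz^{p+1}=O(B)$, and (6) applies. The violation bound comes from Theorem 1. ∎

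### 3.2 A matching example

The improvement in Theorem 2 does not extend to Hedge.

**Theorem 3.** *There is an absolute constant $N$ with the following property. Fix $\gamma\in(0,1)$, and run BanditQ with Hedge, $w(q)=1+q/V$ and $V=T^\gamma$. For all large $T$, some feasible $N$-armed instance with one protected arm has*

$$\mathrm{Regret}_T\ge T^{3/4}V^{-1/4}.$$

*In particular, $\mathrm{Regret}_T\ge T^{5/8}$ when $V=\sqrt T$.*

In the example, the protected arm has rare rewards and competes with $N-1$ identical arms. Its queue grows for half of the horizon and then drains. Hedge favors this arm while its cumulative surrogate lead exceeds a threshold proportional to $\sqrt{\Sigma_t}$. Between the peak of the queue and its return to zero, the lead doubles, but the threshold grows only by a factor $\sqrt2$. Hedge therefore keeps playing the inferior arm after its debt has been paid. Appendix A gives the proof.

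### 3.3 Arbitrary Lyapunov functions

From now on, all constants are absolute and $T$ is sufficiently large.

**Theorem 4.** *Let $\sqrt T\le v\le T/128$. Consider two arms, of which arm 1 is protected with target $\lambda=8v/T$. For every Lyapunov function, there are an $O(\log T)$-admissible subroutine and a feasible instance such that*

$$\mathbb V(T)>v\qquad\text{or}\qquad\mathrm{Regret}_T\ge\frac T{16\sqrt v}.$$

*In particular, no Lyapunov function gives a black-box guarantee of $o(T^{2/3})$ for both metrics.*

The subroutine depends on the Lyapunov function, but it satisfies (2) on every input sequence.

Put $\mu=2\lambda\le1/8$ and $Q=Q_1$. Call $w$ *flat* if $w(v)<1/\mu$, and *steep* otherwise. A flat weight cannot enforce the target. For a steep weight, we construct a schedule that overplays arm 1 while keeping its surrogate regret small.

**The schedule:** Let $w$ be steep and $1\le D\le T/4$. Let $x_t\in\{0,1\}$ indicate that arm 1 is played. Define

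$$\rho_t=r_1(t)/\mu,\qquad y_t=Q(t)/\lambda,\qquad u(y)=\min\{2\mu\,w(\lambda y),\,2\},\qquad u_t=u(y_{t-1}).$$

Then $y_t=(y_{t-1}+1-2\rho_tx_t)^+$. The function $u$ is non-decreasing, and $u(T/8)=2$. Set

$$a_t=\sum_{s\le t}(1-x_s)(u_s-1),\qquad b_t=\sum_{s\le t}x_s(1-u_s).$$

When arm 2 pays $1/2$, the numbers $a_t/2$ and $b_t/2$ are the surrogate regrets against arms 1 and 2, computed with truncated weights and without noise.

Let $\sigma$ be the first round with $a_\sigma>0$. Let $\tau$ be the round on which arm 2 is played for the $\lfloor T/2-D\rfloor$-th time. Either may be infinite. The schedule *recommends* arm 1 on round $t$ if

$$u_t=2,\qquad\text{or}\qquad t>\sigma\text{ and }u_t>1,\qquad\text{or}\qquad t>\tau.$$

Otherwise it recommends arm 2. A *deviation* is a round on which the recommendation is not followed.

**Proposition 3.** *Consider any $t\le T$ rounds of play with $e$ deviations. Suppose that $|\sum_{s\le j}\beta_s(\rho_s-1)|\le\xi$ for all $j\le t$ and for each of the sequences $\beta_s=x_s$, $\beta_s=x_su_s$ and $\beta_s=x_s\mathbf 1(s\text{ is a deviation})$. Let $\mathcal E=e+\xi+1/\mu$. Then:*

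*(a) $a_t\le e+1$. If $t\le\tau$, then also $b_t\le e$.*

*(b) If $\tau\le t$, then arm 1 is played with $u_s>1$ on at least $T/8-O(\mathcal E)$ rounds $s\le\tau$.*

*(c) $b_t\le2D+O(\mathcal E)$.*

The proof is deterministic and is given in Appendix B.

*Proof of Theorem 4.*

**1. Flat weights:** Use OGA and the constant rewards $r(t)=(\lambda,1)$, which form a feasible instance. Here $Q(t)=\lambda\sum_{s\le t}x_2(s)$ is non-decreasing, and $\mathbb V(T)=Q(T)$. If $Q(T)\le v$, then $g_1(t)\le1/2$ throughout. In that case (2) gives $\frac12\sum_tx_1(t)\le3\sqrt{2T}$. This implies $Q(T)\ge\lambda(T-6\sqrt{2T})>v$, a contradiction.

**2 (a). The subroutine for steep weights:** Let $r_1(t)$ be Bernoulli$(\mu)$ and $r_2(t)=1/2$. Take $D=\sqrt{T/\mu}=T/(4\sqrt v)$. Call a round *large* if $r_1(t)=1$ and $u_t>1$. On a large round, $g_1(t)>1/(2\mu)$.

The subroutine reconstructs $r_1$ and $Q$ from its input. It follows the schedule with one exception: on rounds $t\le\tau$, it plays arm 2 up to and including the first large round.

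It raises an *alarm* after round $t$ if the input is impossible under this instance, or if its surrogate regret exceeds $K_0\sqrt{S_t}$. Here $K_0$ is a sufficiently large multiple of $\log T$. After an alarm, it runs a fresh copy of OGA. The alarm round adds at most $\|g(t)\|_2$ to the regret, so the subroutine is $(K_0+4)$-admissible.

**2 (b). Concentration:** Consider the run with the alarm disabled, and write $\Lambda=\log T$. Apply Freedman's inequality with a union bound over integer variance levels. With probability at least $1-1/T$,

$$\Big|\sum_{s\le t}\beta_s(r_1(s)-\mu)\Big|=O\Big(\sqrt{\Lambda\mu\textstyle\sum_{s\le t}\beta_s^2}+\Lambda\Big)\tag{8}$$

for all $t\le T$ and for each of the predictable sequences

$$1,\quad x_s,\quad x_su_s,\quad(1-x_s)u_s,\quad u_s^2,\quad\mathbf 1(s\text{ is a deviation}).$$

We show that no alarm would be raised on this event.

Every deviation has $x_s=0$ and $u_s>1$, and at most one deviation has $r_1(s)=1$. Thus (8) gives $e=O(\Lambda/\mu)$. Since $u_sr_1(s)\le2\mu g_1(s)$ and $u_s^4\le4u_s^2$, it also gives

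$$\mu\sum_{s\le t}u_s^2\le8\mu^2S_t+O(\Lambda).\tag{9}$$

We have $g_1(s)\ge u_s\rho_s/2$, with equality unless $u_s=2$ and $r_1(s)=1$. At most one round of the latter kind has $x_s=0$, and it contributes at most $\sqrt{S_t}$ to the regret. Hence the surrogate regrets against arms 1 and 2 are at most

$$\frac{a_t}2+\frac12\sum_{s\le t}(1-x_s)u_s(\rho_s-1)+\sqrt{S_t}\qquad\text{and}\qquad\frac{b_t}2-\frac12\sum_{s\le t}x_su_s(\rho_s-1).$$

By (8) and (9), both are at most

$$\tfrac12\max\{a_t,b_t\}+O\big(\sqrt{\Lambda S_t}+\Lambda/\mu\big).\tag{10}$$

**2 (c). Rounds $t\le\tau$:** By (8), there is a constant $C\ge1$ with $\sum_{s\le t}r_1(s)\le C(\mu t+\Lambda)$. If $\sqrt{S_t}\ge1/(2C\mu)$, Proposition 3(a) bounds (10) by $O(\Lambda\sqrt{S_t})$.

Otherwise no large round has occurred, so only arm 2 has been played. The regret against arm 2 is zero. The regret against arm 1 is at most $C(\mu t+\Lambda)\sqrt{S_t}-t/2\le C\Lambda\sqrt{S_t}$.

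**2 (d). Rounds $t>\tau$:** By (8), we may take $\mathcal E=O(D\sqrt\Lambda)=o(T)$. Proposition 3(b) gives $\sum_{s\le t}u_s^2\ge T/10$. Then (9) gives $S_t\ge D^2/100$. By Proposition 3(a) and (c), the bound (10) is $O(\sqrt{\Lambda S_t})$.

**3. The true regret:** With probability at least $1-1/T$, there is no alarm, and arm 2 is played at most $T/2-D$ times. The benchmark is $x^*=(1/2,1/2)$. Therefore

$$\mathrm{Regret}_T=\Big(\frac12-\mu\Big)\Big(\mathbb E\sum_tx_t-\frac T2\Big)\ge\frac38(D-1)\ge\frac T{16\sqrt v}.\qquad∎$$

**Remarks:**

1. *The trade-off is attained.* For $\beta\in(1/2,1)$, choose a fixed $p\ge1$ and $V\ge\sqrt T$ with $V(T/V)^{1/(p+1)}=T^\beta$. Theorem 1 gives violation $O(T^\beta)$ and regret $O(T^{1-\beta/2})$. Allowing $K=O(\log T)$ costs only polylogarithmic factors.
2. *The original violation bound is tight.* Step 1 applies to every subroutine with $K=o(\sqrt T)$. For $64\le V\le T/256$, the weight $1+q/V$ is flat at $v=\sqrt{VT}/8$.
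3. *A constant $K$ suffices with $O(\log^2T)$ arms.* Replace each arm by $k=\lceil K_0^2\rceil$ perfectly correlated copies, and give each protected copy the target $\lambda/k$. Spread the probability evenly over the copies, and raise an alarm on asymmetric input. This reproduces the two-armed process with weight $q\mapsto w(q/k)$ and multiplies $S_t$ by $k$. Theorem 4 then holds with a $5$-admissible subroutine, with $\mathbb V(T)>v/k$ as its first alternative.

## 4 BanditQ with bandit feedback

Now the subroutine sees only $g_{I_t}(t)$. Let $G_t=\max_{s\le t}\|g(s)\|_\infty$. Sinha (2024) uses the expected regret bound $\tilde O(\sqrt{NS_t}+G_t\sqrt{Nt})$ of Putta and Agrawal (2022). For two arms, this is $\tilde O(G_t\sqrt t)$.

Accordingly, call a randomized subroutine *$K$-bandit-admissible* if, for every fixed non-negative sequence and every $t\le T$,

$$\max_j\mathbb E\sum_{s\le t}\big(g_j(s)-g_{I_s}(s)\big)\le KG_t\sqrt t.$$

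Hadiji and Stoltz (2023) give such a subroutine for two arms with $K=O(1)$. We call it the *safe learner*.

**Theorem 5.** *Let $v$ and $\lambda$ be as in Theorem 4. For every Lyapunov function, there are an $O(\log T)$-bandit-admissible subroutine and a feasible two-armed instance such that*

$$\mathbb V(T)\ge\frac v2\qquad\text{or}\qquad\mathrm{Regret}_T\ge\frac{T^{3/2}}{128\,v}.$$

*In particular, no Lyapunov function gives a black-box guarantee of $o(T^{3/4})$ for both metrics.*

### 4.1 Analysis

The subroutine can no longer compute its own regret. Instead, we make the rewards nearly deterministic and let it test the input by sampling. Each round $s$ is independently a *check* with probability $1/(2\sqrt s)$. On a check, the subroutine plays the arm that is not recommended. After an alarm, it starts the safe learner.

*Proof of Theorem 5.*

**1 (a). The subroutine for steep weights:** Follow the schedule, apart from checks, with $D=\sqrt T/\mu=T^{3/2}/(16v)$. Note that $8\sqrt T\le D\le T/16$.

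The *nominal* surrogate vector on round $s$ is $\big(\mu w(Q(s-1)),\,1/2\big)$. A *spike* is an observation $g_1(s)=w(Q(s-1))$. The subroutine tracks $Q$ by reading a nominal observation of arm 1 as $r_1=\mu$, and a spike as $r_1=1$. With $J=200\log T$, it raises an alarm after a round if

- (A1) the observed reward is neither nominal nor a spike, or
- (A2) more than $J$ spikes have been observed, or
- (A3) the round is $\tau$, and no spike with $u_s>1$ has been observed.

**1 (b). Admissibility:** Fix an input sequence and $t\le T$. Consider the rounds in $[t]$ up to and including the alarm. Call such a round *exceptional* if it is a check or its surrogate vector is not nominal. Let $k$ count the exceptional rounds.

Whether the vector is nominal is determined before the check is drawn. A discrepancy is therefore observed with conditional probability at least $1/(2\sqrt t)$. At most $J+1$ discrepancies are observed. Hence

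$$\mathbb Ek\le\sqrt t+2(J+1)\sqrt t.\tag{11}$$

Let $t'\le t$ be the number of rounds completed without an alarm. If all of them are exceptional, their regret is at most $kG_t$. Otherwise $G_t\ge1/2$, and we argue as follows.

On a non-exceptional round, the regret increments against arms 1 and 2 are at most half the increments of $a$ and $b$, respectively. An exceptional round adds at most $G_t$ to either regret and decreases $a$ or $b$ by at most one. Thus the regret up to $t'$ is at most

$$\tfrac12\max\{a_{t'},b_{t'}\}+2kG_t.$$

Proposition 3 applies with $e\le k$ and $\xi=2J/\mu$. If $t'\le\tau$, the display is $O((k+1)G_t)$. If $t'>\tau$, then (A3) ensures $G_t\ge1/(2\mu)$, and also $t\ge T/5$. In this case the display is at most

$$D+O(kG_t+J/\mu)=O\big((\sqrt t+k+J)G_t\big).$$

The alarm round adds at most $G_t$. The safe learner adds $O(G_t\sqrt t)$ in expectation. By (11), the subroutine is $O(\log T)$-bandit-admissible.

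**1 (c). The instance:** Let $r_2(t)=1/2$. Let $r_1(t)=1$ with probability $\pi=20(\log T)/T$, and $r_1(t)=\mu$ otherwise. Then $\mu\le\mu_1\le1/4$ and $f_1\le1/2$.

Alarm (A1) never occurs. By Chernoff bounds, with probability $1-O(T^{-2})$ there are at most $J$ spikes and at most $2\sqrt T$ checks. On this event, (A2) does not occur and $\mathcal E=o(T)$.

By Proposition 3(b), alarm (A3) then requires that arm 1 be played at least $T/10$ times with $u_s>1$ and without a spike. These plays are chosen before their rewards are drawn. The probability of this is therefore at most $(1-\pi)^{T/10}\le T^{-2}$.

So with probability $1-O(T^{-2})$, arm 2 is played at most $T/2-D+2\sqrt T\le T/2-3D/4$ times. It follows that

$$\mathrm{Regret}_T=\Big(\frac12-\mu_1\Big)\Big(\mathbb E\sum_tx_t-f_1T\Big)\ge\frac14\Big(\frac{3D}4-1\Big)\ge\frac D8.$$

**2. Flat weights:** Always recommend arm 2, and use the same checks. Raise an alarm on observing $g_2\ne1$ or $g_1>1$. A round with no check, $g_2=1$ and $g_1\le1$ has non-positive regret. The counting argument for (11), with $J=0$, shows that this subroutine is $O(1)$-bandit-admissible.

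Take $r(t)=(\lambda,1)$. The queue is $\lambda$ times the number of plays of arm 2. It is thus non-decreasing, and $\mathbb V(T)=\mathbb EQ(T)$. An alarm requires $Q>v$. Without an alarm, $Q(T)\ge v$ unless there are more than $7T/8$ checks, which has probability $o(1)$. Hence $\mathbb V(T)\ge v/2$. ∎

## 5 Conclusion and open problems

With full information, the best exponent that the black-box reduction can guarantee for both metrics is $2/3$, and the quadratic Lyapunov function already attains it. With bandit feedback, it cannot improve on $3/4$. Better rates require a change to the reduction or a further property of the learner, such as the interval regret bound used in Theorem 2.

Several questions remain. We have not optimized the dependence on $N$. The subroutines in Theorems 4 and 5 are constructed for the purpose, and we do not know whether Hedge alone forces $T^{2/3}$ for every Lyapunov function. The exact regret of BanditQ with the particular bandit learner of Putta and Agrawal (2022) is also open.

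## Appendix A: Proof of Theorem 3

In this proof, the constants in $O(\cdot)$ do not depend on $N\ge3$. The notation $o(\cdot)$ refers to $T\to\infty$ with $N$ and $\gamma$ fixed, uniformly in $t$.

**1. The instance:** Set

$$\mu=2\sqrt{V/T},\quad D=\sqrt{\frac T{6\mu}},\quad\kappa=\frac{\log(N-1)}{\sqrt{\log N}},\quad\theta=\kappa D,\quad\tau=\frac{T-\theta}2,\quad d=\frac\tau T-\frac\theta\tau.$$

Thus $D=T^{3/4}V^{-1/4}/\sqrt{12}$ and $\theta=o(T)$. For large $T$, we have $1/3\le d\le1/2$.

Arm 1 is Bernoulli$(\mu)$ and has target $\lambda=\mu/2$. The other arms are unprotected and always pay $c=\mu+d<1$. With $X(t)=\sum_{s\le t}x_1(s)$,

$$\mathrm{Regret}_T=d\,\big(\mathbb EX(T)-T/2\big).\tag{12}$$

Let $y_t=Q_1(t)/\lambda\le t$, so that $\mu w_1(t)=\mu+2y_{t-1}/T\le3$. The surrogate lead of arm 1 is

$$Z_t=\sum_{s\le t}(g_1(s)-c)=\sum_{s\le t}\Big(\frac{2y_{s-1}}T-d\Big)+m_t,\qquad m_t=\sum_{s\le t}w_1(s)(r_1(s)-\mu).$$

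Hedge plays

$$x_1(t+1)=\frac1{1+e^{-\eta_t(Z_t-\theta_t)}},\qquad\theta_t=\kappa\sqrt{\Sigma_t}.$$

**2. The noise:** Define

$$\xi=D+\max_t|m_t|+\max_t\Big|\sum_{s\le t}x_1(s)\big(r_1(s)/\mu-1\big)\Big|.$$

Both martingales have increments $O(1/\mu)$ and predictable variation $O(D^2)$. In particular, $\mathbb E\xi=O(D)$. Since $\mu T\ge\sqrt T$, Freedman's inequality shows that, with probability at least $1-1/T$,

$$\xi\le D\log T=o(T),\qquad\max_t\Big|\sum_{s\le t}w_1(s)^2(r_1(s)-\mu)\Big|\le\frac{D^2}{\log T}.$$

We work on this event. We have $\|g(s)\|_\infty^2=w_1(s)^2r_1(s)+c^2(1-r_1(s))$ and $T=o(D^2)$. Hence

$$\Sigma_t=\frac4{\mu T^2}\sum_{s\le t}y_{s-1}^2+o(D^2).\tag{13}$$

As $y_s\le s$, this gives $\Sigma_t\le9D^2$. Therefore $\eta_t\ge1/(3D)$ and $0\le\theta_t\le3\theta$. Unrolling (1) gives

$$y_t=\max_{0\le s\le t}\big[t-s-2(X(t)-X(s))\big]+O(\xi).\tag{14}$$

Let $\delta(t)$ be the distance from $t$ to $\{0,\tau,2\tau,T\}$. The bound on $\eta_t$ and a geometric sum give the following fact for any $h\ge D$.

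> (∗) If $Z_t-\theta_t\le h-\delta(t)/12$ throughout an interval, then arm 1 receives total probability $O(h)$ on it. If $Z_t-\theta_t\ge\delta(t)/12-h$ throughout, then the other arms together receive total probability $O(h)$.

**3. The reference trajectory:** Let $\bar y(t)=(\min\{t,2\tau-t\})^+$ and $F(t)=\int_0^t(2\bar y(s)/T-d)\,ds$. By the choice of $d$,

$$F(t)=\begin{cases}\theta t/\tau-t(\tau-t)/T,&0\le t\le\tau,\\ \theta t/\tau+(t-\tau)(2\tau-t)/T,&\tau\le t\le2\tau,\\(2-d)\theta+d(T-t),&2\tau\le t\le T.\end{cases}$$

On their respective intervals, $t(\tau-t)/T$ and $(t-\tau)(2\tau-t)/T$ are at least $\delta(t)/6$.

**4. The queue grows:** For $t\le\tau$, we have $Z_t\le F(t)+\xi$. Using only $\theta_t\ge0$, fact (∗) gives $X(\tau)=O(\theta+\xi)=o(T)$. By (14), $y_t=t+o(T)$ on this interval. By (13), $\theta_t=\theta(t/\tau)^{3/2}+o(D)$.

We can now improve the estimate. Since $\alpha-\alpha^{3/2}\le\alpha(1-\alpha)$ on $[0,1]$, and $\theta=o(T)$,

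$$Z_t-\theta_t\le-\frac{t(\tau-t)}{2T}+2\xi\qquad(t\le\tau).$$

A second application of (∗) gives $X(\tau)=O(\xi)$.

**5. The queue drains:** For all $t\le T$, we now have $X(t)\le(t-\tau)^++O(\xi)$. Hence $y_t\ge\bar y(t)-O(\xi)$ and $Z_t\ge F(t)-O(\xi)$.

Using $\theta_t\le3\theta$ in (∗), the other arms receive total probability $O(\theta+\xi)=o(T)$ after $\tau$. Thus $X(t)=(t-\tau)^++o(T)$, and (14) gives $y_t=\bar y(t)+o(T)$.

For $t\ge\tau$, write $\alpha=t/\tau-1$. Equation (13) gives $\Sigma_t=D^2\big(2-((1-\alpha)^+)^3+o(1)\big)$. Consequently,

$$\theta_t\le\theta\min\{1+3\alpha/2,\ \sqrt2\}+o(D).$$

For $\alpha\in[0,1]$, this minimum is at most $1+\alpha+\alpha(1-\alpha)$. Also $2-d\ge3/2>\sqrt2$. It follows that

$$Z_t-\theta_t\ge\begin{cases}(t-\tau)(2\tau-t)/(2T)-O(\xi),&\tau\le t\le2\tau,\\(T-t)/3-O(\xi),&2\tau\le t\le T.\end{cases}$$

By (∗), $X(T)\ge T-\tau-O(\xi)=T/2+\theta/2-O(\xi)$.

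**6. Conclusion:** The excluded event costs at most one in expectation. Equation (12) therefore gives $\mathrm{Regret}_T\ge d(\kappa/2-C)D$ for an absolute constant $C$. Choose $N$ so that $\kappa/2-C\ge3\sqrt{12}$. ∎

## Appendix B: Proof of Proposition 3

**Part (a):** Before $\sigma$, we have $a_s\le0$, and $a_\sigma\le1$. After $\sigma$, an increase of $a$ requires $x_s=0$ and $u_s>1$, which is a deviation. Up to $\tau$, an increase of $b$ requires $x_s=1$ and $u_s<1$, which is also a deviation. Each increase is at most one.

**Part (b):** Let $n_j=\sum_{s\le j}(1-2x_s)$ be the number of plays of arm 2 minus that of arm 1. Let

$$W_j=y_j-\sum_{s\le j}(1-2\rho_sx_s)\ge0$$

be the total truncation in the queue recursion. Then

$$|W_j-(y_j-n_j)|\le2\xi.\tag{15}$$

If arm 2 is recommended on round $s$, then $u_s<2$. Hence $y_{s-1}<T/8$, and $n_s\le T/8+2\xi+1$. After the last such round up to $\tau$ (or from the start, if there is none), $n$ increases only on deviations. Therefore

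$$n_\tau\le T/8+O(\mathcal E).\tag{16}$$

By round $\tau$, arm 2 has been played at least $T/4-1$ times. So arm 1 has been played at least $T/8-O(\mathcal E)$ times. All but at most $e$ of these plays have $u_s>1$.

**Part (c):** By part (a), we may assume $t>\tau$. Define

$$H_s=b_s+n_s-\int_0^{y_s}u(y)\,dy,\qquad\hat H_s=b_s+n_s-\int_0^{y_s}\max\{u(y),1\}\,dy.$$

Every non-negative, non-decreasing function $\varphi$ satisfies

$$\int_{y_{s-1}}^{y_s}\varphi\ \ge\ \varphi(y_{s-1})(y_s-y_{s-1})\ \ge\ \varphi(y_{s-1})(1-2\rho_sx_s).$$

Applying this to the two integrands gives

$$H_s-H_{s-1}\le(1-x_s)(1-u_s)+2x_su_s(\rho_s-1),\tag{17}$$

$$\hat H_s-\hat H_{s-1}\le2x_su_s(\rho_s-1)+2\rho_sx_s\mathbf 1(u_s\le1).\tag{18}$$

*We first show that $H_\tau\le O(\mathcal E)$.* Suppose that $\sigma\ge\tau$. Every recommended play of arm 1 up to $\tau$ then has $u_s=2$. Part (b) gives $b_\tau\le-T/8+O(\mathcal E)$, and (16) proves the claim.

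Now suppose that $\sigma<\tau$. Summing (17) gives $H_\sigma\le-a_\sigma+2\xi\le2\xi$. On round $\sigma$, arm 2 is played and $u_\sigma>1$, so $u(y_\sigma)>1$. The difference

$$H_s-\hat H_s=\int_0^{y_s}(1-u(y))^+\,dy$$

therefore takes its largest possible value at $s=\sigma$. Hence $H_\tau-H_\sigma\le\hat H_\tau-\hat H_\sigma$. Up to $\tau$, the last term in (18) is non-zero only on deviations, so its sum is at most $2(e+\xi)$. Summing (18) proves the claim.

After $\tau$, arm 2 is played only on deviations. By (17), $H_s\le O(\mathcal E)$ for all $\tau\le s\le t$.

*We now bound $b_t$.* The sequence $b$ increases on round $s+1$ only if $u(y_s)<1$, and then by at most one. Since $b_\tau\le e$, it suffices to bound $b_s$ at times $s\ge\tau$ with $u(y_s)<1$. At such a time,

$$b_s=H_s-n_s+\int_0^{y_s}u(y)\,dy\le y_s-n_s+O(\mathcal E).\tag{19}$$

For every $j\ge\tau$, we have $n_j\ge2\lfloor T/2-D\rfloor-T\ge-2D-2$. If $y_s\le2/\mu$, then (19) gives the result.

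Otherwise $u<1$ on $[0,2/\mu]$. The sequence $W$ increases on round $j$ only if $x_j=1$, $y_{j-1}<2/\mu$ and $y_j=0$. The increase is at most $2\rho_j$. Up to $\tau$, every such round is a deviation, so $W_\tau\le2(e+\xi)$. On any such round $j>\tau$, (15) gives

$$W_j\le-n_j+2\xi\le2D+2+2\xi.$$

Thus $W_s\le2D+O(\mathcal E)$. Combining this with (15) and (19) completes the proof. ∎
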